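# The Exact Critical Proportion for Hypothesis Testing with Malicious Robots of Unknown and Unequal Trust Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fusion Center (FC) must detect an event from the one-bit reports of $N$ robots, most of which may be malicious. For each robot it has $T$ i.i.d. trust values in $[0,1]$, independent of the reports. Their mean, the robot's trust rate, may differ between robots. The FC knows only that it is at least $u$ for a legitimate robot and at most $v<u$ for a malicious one. We prove that, as $N\to\infty$, the FC can tolerate up to $\Delta\,C_T(2u/v-1)$ malicious robots per legitimate robot, and that no rule can tolerate more. Here $C_T$ is the Chebyshev polynomial of degree $T$, and $\Delta$ is one minus the sum of the two sensor error probabilities. Rules that test each robot and discard the untrusted ones, such as the Two Stage Approach of Cavorsi et al., stop at $\Delta(u/v)^T$. For a small gap $\delta=u-v$, the required $T$ therefore falls from order $1/\delta$ to order $1/\sqrt\delta$. We also determine the required $T$ for finite $N$ up to absolute constants, provided that $u,v\in[1/4,3/4]$, the bound on the malicious proportion is at least $4/5$, and at least $20/\Delta^2$ robots are guaranteed to be legitimate.

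## I. Introduction

In crowdsensing, a server infers the state of the world, such as congestion on a road, from robots that it does not control. An attacker who adds enough robots can make the reports useless. Cavorsi, Akgün, Yemini, Goldsmith and Gil [1] showed that *trust values*, which are noisy physical indications of whether a sender is legitimate, let the FC decide correctly against a malicious majority. Their Two Stage Approach (2SA) discards the robots with poor trust values and tests the hypothesis on the rest. They also found a *critical proportion* $m^*$ of malicious robots beyond which the 2SA does no better than the prior, and they approximated it for noiseless sensors.

We ask how far $m^*$ can be raised, by a better rule or by more trust values per robot. In [1], all malicious robots share one known trust distribution. An attacker, however, chooses their hardware and positions, and can make some of them look more suspicious than others. The worst-case guarantee of the 2SA survives this, because a robot gains nothing by being discarded more often. To compare other rules on the same terms, we assume only that legitimate trust rates are at least $u$ and malicious rates are at most $v$. Each robot supplies $T$ i.i.d. trust values that are independent of the reports.

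Our first result (Theorem 1) is the exact critical proportion over all decision rules:

$$
\frac{m^*}{1-m^*}=\Delta\,C_T\!\left(\frac{2u}{v}-1\right).
$$

It is attained by the *Chebyshev-Weighted Vote* (CWV), which takes $O(NT)$ operations and gives some robots negative weight. The matching attack places the malicious trust rates at the extrema of $C_T$ and has the robots at every other extremum tell the truth.

Discarding rules reach only $\Delta(u/v)^T$ (Proposition 1). With the parameters measured in [1] and one trust value per robot, they tolerate a malicious proportion of $77.8\%$, while the optimum is $86.3\%$. With two trust values the figures are $94.5\%$ and $99.1\%$.

Our second result (Theorem 2) concerns finite networks. Let $\overline m\ge4/5$ bound the malicious proportion, let $u,v\in[1/4,3/4]$, and let $(1-\overline m)N\Delta^2\ge20$. Put $\delta=u-v$ and $\lambda=\log\frac{\overline m}{(1-\overline m)\Delta}$. The number of trust values per robot that is necessary and sufficient is

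$$
\Theta\!\left(\frac{\lambda}{\sqrt\delta}+\frac{\lambda^4}{\delta^2\log^3N}\right).
$$

This expression decreases with $N$, whereas the cost of identifying every robot increases with $N$. It also shows that the $1/\sqrt\delta$ law requires exponentially large networks.

Our achievability results cover the homogeneous robots of [1] as a special case. Our lower bounds against arbitrary rules do not, because they need malicious robots with unequal rates. Section VI shows that this restriction is necessary. It also gives the exact threshold when a robot's rate may change between observations.

## II. Related Works

Without trust values, Byzantine sensors can blind an FC by making the received data identically distributed under both hypotheses [2], [3]. Our attacks follow this principle, but they must also match the joint law of the reports and the trust values.

Repeated trust values in $[0,1]$, described through their means, are used for consensus by Yemini et al. [4], who classify each neighbor by thresholding a running sum. Mallmann-Trenn et al. [5] show that classifying all robots takes order $\delta^{-2}\log N$ observations unless robots share their observations of one another. In our setting only the FC observes trust, and it does not need to classify anyone.

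Lee and Valiant [6] study coins with unknown and unequal biases on the two sides of a gap. They minimize the total number of flips needed to estimate the fraction on each side. Like them, we pool weak observations into stronger ones. Unbiased polynomial estimators and moment matching for binomial mixtures appear in [7], [8]. Signed weights that remove label noise in expectation appear in [9], and the square-root gain from Chebyshev polynomials is familiar from [10].

The closest technical work is by Carpentier, Delattre, Roquain and Verzelen [11]. They estimate the smallest mean among $n$ Gaussian variables of unit variance, $k$ of which are shifted upward. They use Chebyshev polynomials for both their upper and lower bounds. For $k\ge n/2$ their minimax rate is $\log^2(\frac n{n-k})/\log^{3/2}n$. Equating this rate with $\delta\sqrt T$ gives the form of the second term in Theorem 2, so that term is a counterpart of their rate for bounded observations and adversarial reports. Their model is identifiable at every contamination level. It has no analogue of the exact threshold in Theorem 1 or of the first term in Theorem 2.

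## III. Problem Formulation

The $N$ robots are split into a legitimate set $\mathcal L$ and a malicious set $\mathcal M$, both unknown to the FC. The event is $\Xi\in\{0,1\}$, and $\mathcal H_h$ is the hypothesis $\Xi=h$. Robot $i$ reports a bit $Y_i$. Logarithms are natural.

**Definition 1 (Legitimate robot).** Under $\mathcal H_h$, the legitimate reports are independent and equal $1$ with probability $p_h$, where $p_0<1/2<p_1$. We write $\Delta=p_1-p_0$. In the notation of [1], $p_0=P_{\rm FA,L}$ and $p_1=1-P_{\rm MD,L}$.

**Definition 2 (Malicious robot).** The malicious reports are an arbitrary, possibly randomized, joint function of $\Xi$ and the legitimate reports. At most $\overline mN$ robots are malicious, where $\overline m<1$. We write $\ell=1-\overline m$.

**Assumption 1.** For each robot $i$, the FC observes trust values $\alpha_{i,1},\dots,\alpha_{i,T}\in[0,1]$. They are i.i.d. from a distribution that may depend on $i$. Their mean $x_i$, the *trust rate*, satisfies

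$$
x_i\ge u\quad(i\in\mathcal L),\qquad x_i\le v\quad(i\in\mathcal M),\qquad 0<v<u\le1 .
$$

The trust values are independent across robots and independent of $(\Xi,Y_1,\dots,Y_N)$.

We write $\delta=u-v$ and $\Lambda=u/v$. The FC knows $p_0,p_1,u,v$ and $\overline m$.

### A. The objective of the FC

A *configuration* consists of the set $\mathcal M$, the trust distributions and the malicious reporting strategy, all chosen together. Let $P_{\rm FA}$ and $P_{\rm MD}$ be the false alarm and missed detection probabilities of a possibly randomized rule. Define

$$
\mathcal E=\inf_{\text{rules}}\ \sup_{\text{configurations}}\ (P_{\rm FA}+P_{\rm MD}).
$$

The *critical proportion* is the number $m^*$ such that, as $N\to\infty$, we have $\mathcal E\to0$ for $\overline m<m^*$ and $\mathcal E\to1$ for $\overline m>m^*$. In the second case the worst-case Bayes error tends to $\min_h\Pr(\Xi=h)$, which is the behavior that defines $m^*$ in [1]. We call $m^*/(1-m^*)$ the *critical odds*.

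**Problem 1.** Find $m^*$ for every $T$, together with a rule that attains it.

**Problem 2.** For given $N$ and $\overline m$, find the least $T\ge1$ such that $\mathcal E\le1/4$. We denote it by $T^*$.

The Chebyshev polynomial $C_k$ satisfies $C_k(\cos\theta)=\cos k\theta$ and has leading coefficient $2^{k-1}$ for $k\ge1$. It is bounded by $1$ in absolute value on $[-1,1]$ and increases on $[1,\infty)$. For $z\ge0$ we have $C_k(1+2z)=\cosh(2k\operatorname{arsinh}\sqrt z)$. Since $s/2\le\operatorname{arsinh}s\le s$ on $[0,1]$, and the upper bound holds for all $s\ge0$,

$$
C_k(1+2z)\le e^{2k\sqrt z}\quad(z\ge0),\qquad C_k(1+2z)\ge\tfrac12e^{k\sqrt z}\quad(0\le z\le1).\tag{1}
$$

## IV. Chebyshev-Weighted Vote

This section solves Problem 1.

### A. Chebyshev-Weighted Vote Algorithm

Suppose the FC computes a weight $W_i$ from the trust values of robot $i$, possibly using fresh randomness. It then forms the vote

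$$
S=\frac1N\sum_{i=1}^N W_i(2Y_i-1).
$$

**Lemma 1.** Suppose that $|W_i|\le B$ for all $i$, that $\mathbb EW_i\ge A>0$ for $i\in\mathcal L$, and that $|\mathbb EW_i|\le D$ for $i\in\mathcal M$. For $t>0$, each of

$$
\Pr\big(S\le\ell A(2p_1-1)-\overline mD-t\mid\mathcal H_1\big),\qquad
\Pr\big(S\ge\ell A(2p_0-1)+\overline mD+t\mid\mathcal H_0\big)
$$

is at most $e^{-Nt^2/(2B^2)}$. In particular, suppose $D=1$ and $\ell\Delta A>\overline m$. Then the rule

$$
\text{decide }\mathcal H_1\iff S\ge\ell A(p_0+p_1-1)\tag{2}
$$

satisfies

$$
P_{\rm FA}+P_{\rm MD}\le2\exp\!\left(-\frac{N(\ell\Delta A-\overline m)^2}{2B^2}\right).
$$

*Proof.* Work under $\mathcal H_1$ and fix $s>0$. Condition on all reports and on the legitimate weights. The malicious terms $W_i(2Y_i-1)$ are then independent, lie in $[-B,B]$, and have means at least $-D$. By Hoeffding's lemma,

$$
\mathbb E\Big[e^{-s\sum_{i\in\mathcal M}W_i(2Y_i-1)}\,\Big|\,\cdot\,\Big]\le e^{|\mathcal M|(sD+s^2B^2/2)} .
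$$

This bound does not depend on the conditioning. The legitimate terms are independent, lie in $[-B,B]$, and have means at least $A(2p_1-1)>0$. Applying Hoeffding's lemma to them, and using $|\mathcal L|\ge\ell N$ and $|\mathcal M|\le\overline mN$, we get

$$
\mathbb E\,e^{-sNS}\le\exp\!\Big(-sN\big[\ell A(2p_1-1)-\overline mD\big]+Ns^2B^2/2\Big).
$$

Markov's inequality with $s=t/B^2$ gives the first bound. The second is symmetric, since $2p_0-1<0$. For $D=1$ and $t=\ell\Delta A-\overline m$, both thresholds equal the one in (2). ∎

We therefore want a weight whose mean is at most $1$ in absolute value for every rate in $[0,v]$, and as large as possible for rates in $[u,1]$. Let

$$
z_s=\cos^2\frac{(2s-1)\pi}{4T},\qquad s=1,\dots,T,
$$

be the roots of $C_T(2z-1)$. The CWV centers each trust value at a different root and multiplies the results.

> **Algorithm 1: Chebyshev-Weighted Vote**
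>
> Input: reports, trust values, $p_0,p_1,u,v,\overline m$.
>
> 1. For each robot $i$, set $W_i=2^{2T-1}\prod_{s=1}^T(\alpha_{i,s}/v-z_s)$.
> 2. Set $A=C_T(2\Lambda-1)$ and compute $S$.
> 3. Return the decision (2).

By independence, $\mathbb EW_i=C_T(2x_i/v-1)$. Each factor in step 1 lies in $[-1,1/v]$. Hence Lemma 1 applies with

$$
A=C_T(2\Lambda-1),\qquad D=1,\qquad B=\tfrac12(4/v)^T.\tag{3}
$$

If the two sensor error probabilities are equal, the threshold in (2) is zero. The algorithm then needs neither $u$ nor $\overline m$.

### B. Analyzing the Limits of Every Decision Rule

Let $\mu_x$ be the law of $T$ i.i.d. Bernoulli($x$) variables. The next lemma turns a signed representation of $\mu_u$ into an attack.

**Lemma 2.** Let $\nu_j$ be finitely many laws on $\{0,1\}^T$ that a malicious robot's trust vector is allowed to have, and let $c_j$ be real numbers. Put

$$
A=\sum_j|c_j|,\qquad \epsilon=\Big\|\mu_u-\sum_jc_j\nu_j\Big\|_1,\qquad \ell'=\frac1{1+\Delta A}.
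$$

Then

$$
\mathcal E\ge1-N\epsilon-2\Pr\big(\mathrm{Bin}(N,\ell')<\ell N\big).
$$

*Proof.* Draw a configuration at random, independently across robots and independently of $\Xi$.

- With probability $\ell'$, the robot is legitimate and has trust law $\mu_u$.
- With probability $\ell'\Delta|c_j|$, it is malicious and has trust law $\nu_j$. It reports $1-\Xi$ if $c_j>0$ and $\Xi$ if $c_j<0$.

These probabilities sum to one. Averaged over the configuration, the pairs (trust vector, report) are i.i.d. under $\mathcal H_h$, with some law $R_h$. For each $a\in\{0,1\}^T$,

$$
R_1(a,1)-R_0(a,1)=\ell'\Delta\Big(\mu_u(a)-\sum_jc_j\nu_j(a)\Big).
$$

The marginal law of $a$ is the same under both hypotheses, so the difference at $(a,0)$ is the negative of this. The total variation distance between $R_0$ and $R_1$ is therefore $\ell'\Delta\epsilon\le\epsilon$. The distance between their $N$-fold products is at most $N\epsilon$.

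It follows that every rule has $P_{\rm FA}+P_{\rm MD}\ge1-N\epsilon$ on average over the configuration. Configurations with fewer than $\ell N$ legitimate robots contribute at most twice their probability to this average. All other configurations are admissible. ∎

We obtain the coefficients by polynomial extrapolation. For $k\ge1$ and $0<r\le v$, define

$$
\xi_j=v-\frac r2\Big(1-\cos\frac{j\pi}k\Big),\qquad
c_j=\prod_{i\ne j}\frac{u-\xi_i}{\xi_j-\xi_i},\qquad \nu_j=\mu_{\xi_j},\qquad j=0,\dots,k.\tag{4}
$$

The nodes lie in $[v-r,v]$, so they are allowed malicious rates.

**Lemma 3.** For the choice (4), $\sum_j|c_j|=C_k(1+2\delta/r)$. If $k\ge T$, then $\epsilon=0$.

*Proof.* Lagrange's formula gives $q(u)=\sum_jc_jq(\xi_j)$ for every polynomial $q$ of degree at most $k$. The nodes decrease with $j$ and lie below $u$, so $c_j$ has sign $(-1)^j$. The polynomial $q(x)=C_k(1+2(x-v)/r)$ satisfies $q(\xi_j)=(-1)^j$. Hence $\sum_j|c_j|=q(u)$, which is the first claim. For each $a$, the map $x\mapsto\mu_x(a)$ is a polynomial of degree $T$, which gives the second claim. ∎

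**Theorem 1.** Under Assumption 1, the critical proportion is

$$
m^*=\frac{\Delta A}{1+\Delta A},\qquad A=C_T(2\Lambda-1).
$$

If $\overline m<m^*$, then in every configuration Algorithm 1 satisfies

$$
P_{\rm FA}+P_{\rm MD}\le2\exp\!\big(-2N(v/4)^{2T}(\ell\Delta A-\overline m)^2\big).\tag{5}
$$

If $\overline m>m^*$, then

$$
\mathcal E\ge1-2e^{-2N(\overline m-m^*)^2}.
$$

This lower bound holds even if all trust values are binary and all legitimate rates equal $u$.

*Proof.* The condition $\overline m<m^*$ is equivalent to $\ell\Delta A>\overline m$. Thus (5) follows from Lemma 1 and (3).

For the converse, use (4) with $k=T$ and $r=v$. Lemma 3 gives $\epsilon=0$ and $\sum_j|c_j|=C_T(1+2\delta/v)=A$. In Lemma 2 we then have $\ell'=1-m^*$, so $\ell'-\ell=\overline m-m^*>0$. Hoeffding's inequality bounds the binomial probability by $e^{-2N(\overline m-m^*)^2}$. ∎

The converse covers every rule, including the Adversarial Generalized Likelihood Ratio Test of [1]. Since $\sum_jc_j=1$, an expected fraction $(A-1)/(2A)$ of the malicious robots in this attack report the truth. They are there to mislead any rule that uses negative weights.

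## V. Number of Trust Values in a Finite Network

The bound (5) is useful only when $N$ is exponential in $T$. This section solves Problem 2 up to absolute constants. In smaller networks the FC pools its observations and lowers the degree of the polynomial. The attacker responds by moving its nodes closer to $v$.

### A. Pooling Trust Values

**Lemma 4.** Let $b\ge1$. Every block of $b$ trust values can be converted into one value in $[0,1]$, so that the new values satisfy Assumption 1 with known bounds $v'$ and $u'$, where

$$
v'\ge\tfrac14,\qquad u'-v'\ge\tfrac18\min\{1,\delta\sqrt b\}.
$$

*Proof.* Replace each trust value $\alpha$ by an independent Bernoulli($\alpha$) bit. For a robot of rate $x$, the sum $X$ of the bits in a block is $\mathrm{Bin}(b,x)$. Output $\phi(X)$, where $\phi(j)$ is

$$
\frac12+\frac{j-bv}{6\sqrt b}
$$

clipped to $[0,1]$. Let $\beta(x)=\mathbb E\phi(X)$. With $X'\sim\mathrm{Bin}(b-1,x)$,

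$$
\beta'(x)=b\,\mathbb E[\phi(X'+1)-\phi(X')]\ge0 .
$$

We may therefore take $v'=\beta(v)$ and $u'=\beta(u)$. At $x=v$ we have $\mathbb E|X-bv|\le\sqrt b/2$, so $v'\ge\frac12-\frac1{12}$.

Now let $v\le x\le\min\{u,v+b^{-1/2}\}$. Then $\mathbb EX'-bv\in[-1,\sqrt b]$. By Chebyshev's inequality, $|X'-\mathbb EX'|\le\sqrt b$ with probability at least $3/4$. On that event both $X'$ and $X'+1$ are within $3\sqrt b$ of $bv$, where $\phi$ is linear. Hence $\beta'(x)\ge\sqrt b/8$. Integrating over this range of $x$ proves the claim. ∎

### B. An Attack with Fewer Trust Rates

The attack (4) remains nearly undetectable when $k<T$, as long as the interval of nodes is short.

**Lemma 5.** Suppose $x(1-x)\ge1/10$ on $[v-r,u]$, and put $n=k+1$. For the choice (4),

$$
\epsilon\le\Big((r+\delta)\sqrt{10eT/n}\Big)^n.
$$

*Proof.* By Lemma 3 we may assume $n\le T$. Let $f(a)$ be the sign of $\mu_u(a)-\sum_jc_j\mu_{\xi_j}(a)$, and let $F(x)=\sum_af(a)\mu_x(a)$. By the remainder formula for Lagrange interpolation, there is an $x\in[v-r,u]$ such that

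$$
\epsilon=F(u)-\sum_jc_jF(\xi_j)=\frac{F^{(n)}(x)}{n!}\prod_{j=0}^k(u-\xi_j).
$$

The product lies in $[0,(r+\delta)^n]$.

To bound the derivative, set $\chi_s(a)=\frac{a_s-x}{x(1-x)}$. Then $\mu_{x+h}(a)=\mu_x(a)\prod_{s=1}^T(1+h\chi_s(a))$. Taking the coefficient of $h^n$ gives

$$
\frac{F^{(n)}(x)}{n!}=\mathbb E_{\mu_x}\Big[f\sum_{|I|=n}\prod_{s\in I}\chi_s\Big],
$$

where $I$ ranges over subsets of $\{1,\dots,T\}$. Under $\mu_x$, the $\chi_s$ are independent and centered, with variance $1/(x(1-x))\le10$. The products in the sum are therefore orthogonal. By the Cauchy–Schwarz inequality,

$$
\frac{|F^{(n)}(x)|}{n!}\le\Big(\tbinom Tn10^n\Big)^{1/2}\le(10eT/n)^{n/2}.\qquad∎
$$

### C. Matching Bounds

**Theorem 2.** Let Assumption 1 hold with $1/4\le v<u\le3/4$. Suppose $\overline m\ge4/5$ and $\ell N\Delta^2\ge20$. Put $\lambda=\log\frac{\overline m}{\ell\Delta}$. Then, with absolute implied constants,

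$$
T^*=\Theta\!\left(\frac\lambda{\sqrt\delta}+\frac{\lambda^4}{\delta^2\log^3N}\right).
$$

*Proof.* Write $\rho=e^\lambda$. The hypotheses give $\ell N\ge20$, $N\ge100$ and $4\le\rho\le N$. In particular, $\log4\le\lambda\le\log N$.

**Lower bound.** We first show that $\mathcal E>3/4$ whenever the attack (4) satisfies

$$
A=\sum_j|c_j|\le e^{\lambda/2}\qquad\text{and}\qquad N\epsilon\le\tfrac1{10}.\tag{6}
$$

Since $\rho\ge4$, (6) gives $A\le\rho/2$. Hence

$$
\ell'\ge\frac{1}{1+\overline m/(2\ell)}=\frac{2\ell}{1+\ell}\ge\frac{5\ell}3 .
$$

The Chernoff bound $\Pr(X\le(1-\eta)\mathbb EX)\le e^{-\eta^2\mathbb EX/2}$, with $\eta=2/5$, gives

$$
\Pr(\mathrm{Bin}(N,\ell')<\ell N)\le e^{-2\ell'N/25}\le e^{-8/3}<0.07 .
$$

Lemma 2 now gives $\mathcal E>3/4$.

For the first term, take $k=T$ and $r=v$. Then $\epsilon=0$, and (1) gives $A\le e^{2T\sqrt{\delta/v}}\le e^{4T\sqrt\delta}$. So (6) holds for every $T\le\lambda/(8\sqrt\delta)$, and

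$$
T^*>\frac{\lambda}{8\sqrt\delta}.\tag{7}
$$

For the second term, take

$$
k=\lceil\log(10N)\rceil,\qquad r=16\delta k^2/\lambda^2 .
$$

We have $\lambda\le k\le2\log N$, and so $r\ge16\delta$.

If $r>1/8$, then $\lambda/(k\sqrt\delta)<12$. Thus $\lambda^4/(\delta^2k^3)<12^3\lambda/\sqrt\delta$, and (7) already gives the lower bound.

If $r\le1/8$, then $[v-r,u]\subseteq[1/8,3/4]$, so Lemma 5 applies. Lemma 3 and (1) give $A\le e^{2k\sqrt{\delta/r}}=e^{\lambda/2}$. For every $T\le k/(16r)^2$,

$$
(r+\delta)\sqrt{\frac{10eT}{k+1}}\le\frac{17}{256}\sqrt{10e}<\frac1e .
$$

Hence $\epsilon\le e^{-k}\le1/(10N)$, and (6) holds. It follows that

$$
T^*>\frac k{(16r)^2}=\frac{\lambda^4}{2^{16}\delta^2k^3}.
$$

Together with (7) and $k\le2\log N$, this proves the lower bound.

**Upper bound.** Put $K=\lfloor(\log N)/7\rfloor$. Suppose each robot has $k$ values that satisfy Assumption 1 with bounds $v'$ and $u'$, where

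$$
1\le k\le K,\qquad v'\ge\tfrac14,\qquad u'-v'\ge(2\lambda/k)^2.\tag{8}
$$

Run Algorithm 1 on these values. By (1),

$$
A\ge C_k\big(1+2(u'-v')\big)\ge\rho^2/2\ge2\rho .
$$

Hence $\ell\Delta A-\overline m\ge\overline m\ge4/5$. Also $(4/v')^{2k}\le256^K\le N^{0.8}\le N/2$. By (5), the sum of the error probabilities is at most $2e^{-2.56}<1/4$.

We now distinguish three cases, which together cover all possibilities.

*Case 1: $K\ge2\lambda/\sqrt\delta$.* The original trust values satisfy (8) with $T=k=\lceil2\lambda/\sqrt\delta\rceil$. This $T$ is at most $3\lambda/\sqrt\delta$.

*Case 2: $6\lambda\le K<2\lambda/\sqrt\delta$.* Put $g=(2\lambda/K)^2$, so that $\delta<g\le1/9$. Take $k=K$ blocks of length $b=\lceil(8g/\delta)^2\rceil$. By Lemma 4, the pooled values have $v'\ge1/4$ and $u'-v'\ge g$, so (8) holds. The number of trust values used is

$$
T=Kb\le\frac{128Kg^2}{\delta^2}=\frac{2^{11}\lambda^4}{\delta^2K^3}.
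$$

Since $K\ge1$, we have $K\ge(\log N)/14$. Thus $T=O(\lambda^4/(\delta^2\log^3N))$.

*Case 3: $K<6\lambda$.* Here $\log N<42\lambda+7<48\lambda$, so it suffices to achieve $T=O(\delta^{-2}\log N)$. Take $T=\lceil2\delta^{-2}\log(20N)\rceil$. Keep the robots whose average trust value exceeds $(u+v)/2$, and compare their average report with $(p_0+p_1)/2$.

By Hoeffding's inequality and a union bound, the kept set differs from $\mathcal L$ with probability at most $Ne^{-T\delta^2/2}\le1/20$. The same comparison applied to $\mathcal L$ errs with probability at most $e^{-\ell N\Delta^2/2}\le e^{-10}$ under each hypothesis. The sum of the error probabilities is at most $2(1/20+e^{-10})<1/4$. ∎

When $\log N$ is of order $\lambda$, Theorem 2 gives $T^*=\Theta(\delta^{-2}\log N)$. In that regime, identifying every robot is optimal up to a constant factor. At the other extreme, $T^*=\Theta(\lambda/\sqrt\delta)$ holds exactly when $\log N=\Omega(\lambda/\sqrt\delta)$.

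## VI. What Determines the Critical Proportion

We now change one feature of the problem at a time and compute the resulting threshold.

### A. Rules That Discard Robots

A *discarding rule* keeps or discards each robot by applying one common, possibly randomized, test to that robot's trust values, independently across robots. It then decides using only the identities and reports of the kept robots. The 2SA is a discarding rule.

**Proposition 1.** Under Assumption 1, if the FC is restricted to discarding rules, the critical odds are $\Delta\Lambda^T$.

*Proof.* For achievability, keep robot $i$ with probability $\prod_s\alpha_{i,s}$. Set $W_i=v^{-T}$ if it is kept and $W_i=0$ otherwise. Then $\mathbb EW_i=(x_i/v)^T$, so Lemma 1 applies with $A=\Lambda^T$ and $D=1$.

For the converse, fix a discarding rule. Give legitimate robots the trust law $\mu_u$ and malicious robots the law $\mu_v$. Let $q_L$ and $q_M$ be their probabilities of being kept. Since $\mu_u\le\Lambda^T\mu_v$ pointwise, we have $q_L=\theta\Lambda^Tq_M$ for some $\theta\in[0,1]$.

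Make each robot legitimate independently with probability $\ell'=1/(1+\Delta\Lambda^T)$. Each malicious robot independently reports $1-\Xi$ with probability $\theta$, and a fair bit otherwise. The probability that a robot is kept does not depend on the hypothesis. The probability that it is kept and reports $1$ differs between the hypotheses by

$$
\ell'q_L\Delta-(1-\ell')q_M\theta=0 .
$$

The second stage therefore sees the same law under both hypotheses. As in Lemma 2, the worst-case sum of errors is at least $1-2\Pr(\mathrm{Bin}(N,\ell')<\ell N)$. This tends to $1$ when $\overline m/\ell>\Delta\Lambda^T$. ∎

This attack uses identical malicious robots with i.i.d. reports, so the limit on discarding rules also holds in the homogeneous model of [1] with binary trust values. For $T=1$ and noiseless sensors it gives $m^*=u/(u+v)$, the point where the mean of the normal approximation in [1] changes sign.

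### B. Rates That Change Between Observations

**Proposition 2.** Weaken Assumption 1 so that a robot's $T$ trust values are independent but need not be identically distributed. Each value has mean at least $u$ if the robot is legitimate and at most $v$ if it is malicious. Then the critical odds are $\Delta(2\Lambda-1)^T$.

*Proof.* The weights $W_i=\prod_s(2\alpha_{i,s}/v-1)$ satisfy Lemma 1 with $A=(2\Lambda-1)^T$ and $D=1$.

For the converse, use the identity

$$
\mathrm{Bernoulli}(u)=\Lambda\,\mathrm{Bernoulli}(v)-(\Lambda-1)\,\mathrm{Bernoulli}(0).
$$

Its $T$-th tensor power writes $\mu_u$ as a signed combination of allowed malicious laws. The absolute values of the coefficients sum to $(2\Lambda-1)^T$. Lemma 2 applies with $\epsilon=0$. ∎

Signed weights thus still beat discarding in this model. The $1/\sqrt\delta$ law, however, requires each robot's rate to be constant over its observations.

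### C. Few Kinds of Malicious Robots

If all malicious rates are known to equal $v$, the weight $\alpha_{i,1}-v$ has $D=0$ in Lemma 1, and every proportion below one can be tolerated. Unknown rates alone do not create a threshold either, once there are enough trust values.

**Proposition 3.** Under Assumption 1, suppose the malicious robots have at most $J$ distinct rates, whose values are unknown to the FC. If $T\ge2J$, then $m^*=1$.

*Proof.* For $y,y'\in[0,v]^J$, let $S(y,y')$ be the vote with weights

$$
W_i=\prod_{s=1}^J(\alpha_{i,s}-y_s)(\alpha_{i,J+s}-y'_s).
$$

Decide $\mathcal H_1$ if and only if $\max_y\min_{y'}S(y,y')>0$.

Let $y^*\in[0,v]^J$ contain all the malicious rates among its coordinates. If $y=y^*$ or $y'=y^*$, then Lemma 1 applies with $B=1$, $A=\delta^{2J}$ and $D=0$.

The vote is affine in each coordinate. A missed detection therefore implies $S(y^*,y')\le0$ at some vertex $y'\in\{0,v\}^J$. Likewise, a false alarm implies $S(y,y^*)>0$ at some vertex $y\in\{0,v\}^J$. By a union bound, each error has probability at most $2^Je^{-Nt^2/2}$, where

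$$
t=\ell\delta^{2J}\min\{2p_1-1,\,1-2p_0\}>0.\qquad∎
$$

The attack of Theorem 1 uses $T+1$ distinct rates. By Proposition 3, an attacker limited to $T/2$ rates cannot create any threshold below one.

## VII. Numerical Results

Table I evaluates the three finite thresholds at the values measured in the hardware experiment of [1], namely $u=0.8350$, $v=0.1691$ and $\Delta=0.71$. We treat the two measured rates as bounds.

**Table I.** Malicious robots tolerated per legitimate robot as $N\to\infty$.

| Setting | Critical odds | $T=1$ | $T=2$ | $T=3$ |
|---|---|---|---|---|
| Discarding rules | $\Delta\Lambda^T$ | 3.5 | 17.3 | 85.5 |
| All rules, changing rates | $\Delta(2\Lambda-1)^T$ | 6.3 | 55.9 | 496.5 |
| All rules, constant rates | $\Delta\,C_T(2\Lambda-1)$ | 6.3 | 111.2 | 1967 |

For weak trust values, take $u=0.55$, $v=0.45$ and $\Delta=0.7$. To tolerate $99\%$ malicious robots, the three settings need $25$, $14$ and $7$ trust values per robot, respectively. All of these figures are large-network limits. They do not predict performance on the eleven-robot testbed of [1].

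## VIII. Conclusion

When each robot has i.i.d. trust values that are independent of the reports, and only bounds on the trust rates are known, the critical odds are exactly $\Delta\,C_T(2u/v-1)$. The CWV attains this value, no rule exceeds it, and discarding rules fall short of it by a factor that grows exponentially with $T$. Under the conditions of Theorem 2, we also determined up to constants how the required number of trust values depends on the network size. We did not optimize those constants, and their sharp values remain open.
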